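\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lem}[equation]{Lemma}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Exact Singular Value Bounds for the Inverse\\ of a Nearly-banded Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An off-diagonal block $B$ of a real or complex matrix is allowed to vary, the matrix being invertible at $B=0$. Unless $B$ is a real scalar, the positive pairs formed by one singular value of $B$ and one of the complementary block of the inverse are characterized, up to closure, by interlacing inequalities. An exact worst-case formula is also obtained, which replaces a first order estimate of Lang and answers his question about blocks of nearly low rank. The formula for norm-bounded $B$ is then carried over to Hilbert space operators with bounded inverse, for $\|B\|$ below an explicit threshold.
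\end{abstract}

\section{Introduction}
By the Nullity Theorem, a block $B$ of an invertible matrix $K$ and the complementary block $C$ of $K^{-1}$ have kernels of equal dimension. When $K$ has bandwidth $p$ and $B$ is a largest block outside the band, this forces $C$ to have rank $p$. When $K$ is only nearly banded, $\sigma_{p+1}(C)$ is the price of compressing $C$ to rank $p$. Responding to a problem of Strang, Lang \cite{Lang} fixed all entries outside $B$ and found the largest value of $\sigma_{p+1}(C)/\|B\|$ for $\|B\|\le\epsilon$, up to an error $O(\epsilon)$. He left open the estimation of $\sigma_{p+k+1}(C)/\sigma_{k+1}(B)$.

We keep his setting, in which $K$ is invertible at $B=0$, and ask which pairs $(\sigma_j(B),\sigma_i(C))$ occur at all. Theorem \ref{main} determines the closure of this set in the open quadrant, for all $i$ and $j$ and with no smallness assumption, provided that $B$ is not a real scalar. Theorem \ref{worst} gives the exact supremum of $\sigma_{l+k}(C)$ subject to $\sigma_{k+1}(B)\le\epsilon$, for every $\epsilon>0$. It follows that Lang's ratio has an exact formula, and that for small $\epsilon$ the same formula holds for every $k$ (Corollary \ref{ratio}). Afterwards we treat operators with bounded inverse. There the upper bound persists, and we prove that it is exact when $k=0$ and $\epsilon$ is below an explicit threshold.

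Apart from \cite{Lang}, the closest estimate we know is due to Bini, Massei and Robol \cite[Lemma 3.3]{BMR}. For $p=0$ they bound $\sigma_j(C)/\sigma_j(B)$ on both sides, using an invertible diagonal block and its Schur complement, which itself depends on $B$. The case $l=1$, $k=0$ of Theorem \ref{worst} concerns only $\|B\|$ and $\|C\|$, and is a form of the known scaling formula for the structured singular value with two full blocks \cite{Doyle,PD}. Scaling formulas with other singular values appear, for a different problem, in \cite{BRQ}. Our proof relies on two earlier ideas: Karow's max-min principle for two Hermitian forms \cite{Karow}, and Calabi's use of the fundamental group to find a common zero of two quadratic forms \cite{Calabi}.

\section{The nullity theorem}
Let $\FF$ be $\mathbb R$ or $\mathbb C$. Fix $n,m\ge1$ and $p\ge0$, and put $M=n+m+p$ and $\nu=\min\{n,m\}$. We partition $M\times M$ matrices over $\FF$ as
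\[
K=\begin{pmatrix}A&B\\G&D\end{pmatrix},\qquad
K^{-1}=\begin{pmatrix}E&C\\H&F\end{pmatrix},
\]
where $A$ is $n\times(n+p)$, $B$ is $n\times m$, $D$ is $(m+p)\times m$ and $C$ is $(n+p)\times(m+p)$. The following is due to Gustafson \cite{Gus} and to Fiedler and Markham \cite{FM}.
\begin{thm}\label{nullity}
$\dim\ker B=\dim\ker C$. Equivalently, $\rank C=p+\rank B$.
\end{thm}

In this section and the next, \emph{$A$, $G$, $D$ are fixed, and the matrix $K_0$ obtained by setting $B=0$ is invertible}. Thus $A$ is surjective and $D$ is injective, so that
\[
a=\sigma_n(A)>0,\qquad d=\sigma_m(D)>0.
\]
Singular values are listed in decreasing order and continued by zeros. We call $B$ \emph{admissible} if $K$ is invertible. Admissible matrices are dense, and every supremum over $B$ is taken over them. Lang's main theorem reads
\begin{equation}\label{lang}
\sup_{0<\|B\|\le\epsilon}\frac{\sigma_{p+1}(C)}{\|B\|}=\frac1{ad}+O(\epsilon).
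\end{equation}
(The statement in \cite{Lang} has $\sigma_p(A)$; the proof there gives $\sigma_n(A)$.)

The reason behind Theorem \ref{nullity} is that a single subspace describes both $B$ and $C$. Write $x=(x_1,x_2)\in\FF^{n+p}\oplus\FF^m$, and let
\[
N=\ker A\oplus0,\qquad \Gr=\{V: N\subset V\subset\FF^M,\ \dim V=m+p\}.
\]
The map $x\mapsto(x_2,-Ax_1)$ identifies $\FF^M/N$ with $\FF^m\oplus\FF^n$, and $\Gr$ with the Grassmannian of $m$-dimensional subspaces of that space. The graph of $B$ corresponds to
\[
V_B=\{x:Ax_1+Bx_2=0\}.
\]
Hence the $V_B$ with $B$ admissible are dense in $\Gr$. For such $B$, the map $x\mapsto y=Gx_1+Dx_2$ is an isomorphism from $V_B$ to $\FF^{m+p}$, and $x_1=Cy$.

For $V\in\Gr$ we define
\[
b_j(V)=\max_{\substack{W\subset V/N\\ \dim W=j}}\ \min_{0\ne x\in W}\frac{\|Ax_1\|}{\|x_2\|},\qquad
c_i(V)=\max_{\substack{W\subset V\\ \dim W=i}}\ \min_{0\ne x\in W}\frac{\|x_1\|}{\|Gx_1+Dx_2\|}.
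\]
Neither quotient is ever $0/0$, so each is a continuous map from a compact unit sphere to $[0,\infty]$. Therefore $b_j,c_i:\Gr\to[0,\infty]$ are continuous. By the Courant--Fischer principle, $b_j(V_B)=\sigma_j(B)$ and $c_i(V_B)=\sigma_i(C)$.

Given $s,t>0$, we introduce the Hermitian forms
\begin{equation}\label{forms}
q(x)=\|Ax_1\|^2-s^2\|x_2\|^2,\qquad r(x)=\|x_1\|^2-t^2\|Gx_1+Dx_2\|^2.
\end{equation}
The form $q$ has radical $N$, with $n$ positive and $m$ negative eigenvalues. We write $\lambda_l(h)$ for the $l$th largest eigenvalue of a form $h$, with $\lambda_l=+\infty$ if $l\le0$ and $\lambda_l=-\infty$ if $l$ exceeds the dimension. Courant--Fischer also gives
\begin{equation}\label{signs}
\operatorname{sign}(b_j(V)-s)=\operatorname{sign}\lambda_j(q|_{V/N}),\qquad
\operatorname{sign}(c_i(V)-t)=\operatorname{sign}\lambda_i(r|_V).
\end{equation}

\section{The main theorem}
We begin with an estimate that uses nothing about $G$ except its norm. A superscript $+$ denotes the Moore--Penrose inverse.

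\begin{lem}\label{first}
If $B$ is admissible and $1\le j\le\rank B$, then
\[
\left|\frac1{\sigma_{p+j}(C)}-\frac1{\sigma_j(A^+BD^+)}\right|\le\|G\|.
\]
Consequently,
\begin{equation}\label{twosided}
ad-\|G\|\sigma_j(B)\le\frac{\sigma_j(B)}{\sigma_{p+j}(C)}\le\|A\|\|D\|+\|G\|\sigma_j(B).
\end{equation}
\end{lem}
\begin{proof}
The number $1/c_{p+j}(V_B)$ is a min-max of $\|Gx_1+Dx_2\|/\|x_1\|$, so it changes by at most $\|G\|$ when $G$ is replaced by $0$. The vectors of $V_B$ are $(z-A^+Bx_2,x_2)$ with $z\in\ker A$. After the replacement, with $y=Dx_2$, the form $r|_{V_B}$ is
\[
\|z\|^2+\|A^+BD^+y\|^2-t^2\|y\|^2.
\]
By \eqref{signs}, the new value of $c_{p+j}(V_B)$ is $\sigma_j(A^+BD^+)$. Since $B=A(A^+BD^+)D$, this number lies between $\sigma_j(B)/(\|A\|\|D\|)$ and $\sigma_j(B)/(ad)$, and \eqref{twosided} follows.
\end{proof}

An exact answer requires us to control $q$ and $r$ on $V$ simultaneously. Let $\kappa(h)$ be the number of nonnegative eigenvalues of $h$, which is the largest dimension of a subspace on which $h\ge0$. We will use the standard fact that every such \emph{nonnegative} subspace lies in one of dimension $\kappa(h)$. (After factoring out the radical, a smaller one is $h$-orthogonal to some vector with $h>0$, and so can be enlarged.)

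The next lemma is Karow's principle \cite{Karow}. We supply a proof for completeness.

\begin{lem}\label{karow}
Let $h_0,h_1$ be Hermitian forms on a finite-dimensional space over $\FF$, and let $h_\theta=(1-\theta)h_0+\theta h_1$. If $\kappa(h_\theta)\ge l$ for all $\theta\in[0,1]$, then some $l$-dimensional subspace is nonnegative for both $h_0$ and $h_1$.
\end{lem}
\begin{proof}
The joint range of two real quadratic forms is a convex cone \cite{Dines}. If it misses the open positive quadrant, a line separates the two. Regarding complex spaces as real ones, we obtain the following for both fields:

$(*)$ If every $h_\theta$ takes a positive value on a given subspace, then that subspace contains a vector with $h_0>0$ and $h_1>0$.

Add a small positive definite form to $h_0$ and $h_1$, and then make a still smaller generic perturbation. Since Grassmannians are compact, it is enough to treat the perturbed pairs. So we may assume that $\lambda_l(h_\theta)>0$ on $[0,1]$, that $h_0$ is nondegenerate, and that the matrix $h_0^{-1}h_1$ has simple eigenvalues. This matrix is self-adjoint with respect to $h_0$. The space is therefore a direct sum, orthogonal for both forms, of a line for each real eigenvalue and a plane for each conjugate pair. We look for $l$ vectors, positive for both forms, in disjoint groups of summands. Their span is the required subspace.

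On a plane, all nontrivial real combinations of $h_0$ and $h_1$ are nondegenerate. Each is joined to its negative through such combinations, so each has one positive and one negative eigenvalue. By $(*)$, every plane supplies one vector. So does every line on which both forms are positive.

Suppose that $l'>0$ vectors are still missing. Then each $h_\theta$ is positive on at least $l'$ of the remaining lines. For such a line, the set of $\theta$ with $h_\theta>0$ is empty, or $[0,\alpha)$, or $(\beta,1]$. List the endpoints as $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\le\beta_2\le\cdots$. Taking $\theta=0$ and $\theta=1$ shows that both lists have at least $l'$ terms. For $1\le u\le l'$ we have $\alpha_u>\beta_{l'+1-u}$, since otherwise at most $(u-1)+(l'-u)$ lines would be positive at $\theta=\alpha_u$. Thus $(*)$ applies to the span of the two corresponding lines, and these $l'$ pairs supply the missing vectors.
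\end{proof}

For a Hermitian form $h$ on $\FF^M$, let
\[
\cS(h,u)=\{V\in\Gr:\kappa(h|_V)\ge u\}.
\]

\begin{lem}\label{meet}
(i) $\cS(h,u)$ is nonempty if and only if $\kappa(h)\ge u$ and $\kappa(h|_N)\ge u-m$. It is then path connected.

(ii) Let $g$ be a Hermitian form whose radical contains $N$, and let $v\ge0$. Suppose that $\cS(h,u)$ and $\cS(g,p+v)$ are nonempty. They intersect if and only if
\[
\kappa(h+\mu g)\ge u+v-m\quad\text{for all }\mu>0.
\]
\end{lem}
\begin{proof}
We first eliminate $N$ by an inertia formula of a familiar kind (compare \cite{Mad}). Let $\perp$ refer to $h$, let $N_0=N\cap N^\perp$, and let $Z\cong N^\perp/N_0$ be the image of $N^\perp$ in $\FF^M/N$. The restriction of $h$ to $N^\perp$ induces a form $\bar h$ on $Z$. We claim that, for every subspace $V\supset N$,
\begin{equation}\label{reduce}
\kappa(h|_V)=\kappa(h|_N)+\kappa\bigl(\bar h|_{Z\cap(V/N)}\bigr).
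\end{equation}
Write $N=N_0\oplus N_1$. Since $h|_{N_1}$ is nondegenerate, $V$ is the $h$-orthogonal sum of $N_1$ and $V_1=V\cap N_1^\perp$. Extend $N_0$ to a nonnegative subspace of $V_1$ of dimension $\kappa(h|_{V_1})$. By the Cauchy--Schwarz inequality this subspace is orthogonal to $N_0$, so it lies in $V\cap N^\perp$. Hence
\[
\kappa(h|_{V_1})=\kappa(h|_{V\cap N^\perp})=\dim N_0+\kappa\bigl(\bar h|_{Z\cap(V/N)}\bigr).
\]
Adding $\kappa(h|_{N_1})$ proves \eqref{reduce}.

(i) Put $w=u-\kappa(h|_N)$. If $w\le0$, then $\cS(h,u)=\Gr$ and the assertion is clear. Otherwise, by \eqref{reduce}, $V\in\cS(h,u)$ exactly when $V/N$ contains a $w$-dimensional $\bar h$-nonnegative subspace $W$ of $Z$. This is possible exactly when $w\le m$ and $w\le\kappa(\bar h)=\kappa(h)-\kappa(h|_N)$, which are the stated conditions.

Split $Z$ into $\bar h$-orthogonal subspaces $Z_+$ and $Z_-$, nonnegative and negative definite respectively. For $0\le\theta\le1$, the map $z_++z_-\mapsto z_++\theta z_-$ is injective on each $W$ as above and keeps it nonnegative. So each $W$ is joined to a point of the connected Grassmannian of $w$-dimensional subspaces of $Z_+$, and the set of all $W$ is path connected. The pairs $(W,V)$ with $W\subset V/N$ form a bundle over this set, whose fibre is a Grassmannian. The total space is path connected, and so is its image $\cS(h,u)$.

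(ii) A space $V$ in the intersection contains an $h$-nonnegative subspace of dimension $u$ and a $g$-nonnegative subspace of dimension $p+v$. These meet in dimension at least $u+v-m$, which proves necessity.

For sufficiency we may assume $w>0$. By (i), $w\le m$ and $v\le m$, so $l=\max\{0,w+v-m\}$ is at most $\min\{w,v\}$. Replacing $h$ by $h+\mu g$ leaves $h|_N$ and $Z$ unchanged, and replaces $\bar h$ by $\bar h+\mu g|_Z$. Thus \eqref{reduce}, with $V=\FF^M$, gives $\kappa(\bar h+\mu g|_Z)\ge l$ for all $\mu>0$. By continuity of eigenvalues, the same bound holds for $\bar h$ and for $g|_Z$. Lemma \ref{karow} provides an $l$-dimensional subspace of $Z$ that is nonnegative for both. Extend it to an $\bar h$-nonnegative $W_1\subset Z$ of dimension $w$, and to a $g$-nonnegative $W_2\subset\FF^M/N$ of dimension $v$. Both extensions exist because the two sets are nonempty. Since $\dim(W_1+W_2)\le w+v-l\le m$, some $V\in\Gr$ has $V/N\supset W_1+W_2$. This $V$ lies in both sets.
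\end{proof}

We are ready for the main theorem.

\begin{thm}\label{main}
Let $K_0$ be invertible, and if $\FF=\mathbb R$ assume that $n+m\ge3$. Let $1\le j\le\nu$, $1\le i\le\nu+p$ and $s,t>0$, and define $q,r$ by \eqref{forms}. Then $(s,t)$ belongs to the closure of
\[
\{(\sigma_j(B),\sigma_i(C)):B\text{ admissible}\}
\]
if and only if
\begin{align}
\lambda_i(r)&\ge0\ge\lambda_{i+n}(r),\label{c1}\\
\lambda_{i-m}(r|_N)&\ge0\ge\lambda_i(r|_N),\label{c2}
\end{align}
and, for all $\mu>0$,
\begin{align}
\lambda_{i-j+1}(r-\mu q)&\ge0\ge\lambda_{i-j+n+m}(r-\mu q),\label{c3}\\
\lambda_{i+j-m}(r+\mu q)&\ge0\ge\lambda_{i+j+n-1}(r+\mu q).\label{c4}
\end{align}
\end{thm}
\begin{proof}
Consider the continuous map
\[
f:\Gr\to\mathbb R^2,\qquad f(V)=\bigl(\lambda_j(q|_{V/N}),\lambda_i(r|_V)\bigr).
\]
The space $\Gr$ is compact, the admissible $V_B$ are dense in it, and $b_j,c_i$ are continuous. By \eqref{signs}, the point $(s,t)$ is in the closure exactly when $f$ has a zero.

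The preimages under $f$ of the closed right, upper, left and lower half-planes are
\begin{align*}
\cS_1&=\cS(q,p+j),& \cS_2&=\cS(r,i),\\
\cS_3&=\cS(-q,p+m+1-j),& \cS_4&=\cS(-r,p+m+1-i).
\end{align*}
For a form $h$ on a space of dimension $e$, the inequality $\kappa(h)\ge u$ means $\lambda_u(h)\ge0$, and $\kappa(-h)\ge u$ means $\lambda_{e+1-u}(h)\le0$. By Lemma \ref{meet}(i), $\cS_1$ and $\cS_3$ are always nonempty. The left inequalities of \eqref{c1} and \eqref{c2} say that $\cS_2$ is nonempty, and the right ones say that $\cS_4$ is nonempty. When these hold, Lemma \ref{meet}(ii) gives
\begin{align*}
\cS_2\cap\cS_3\ne\emptyset&\iff\kappa(r-\mu q)\ge i-j+1&&\text{for all }\mu>0,\\
\cS_4\cap\cS_1\ne\emptyset&\iff\kappa(-r+\mu q)\ge p+1-i+j&&\text{for all }\mu>0,\\
\cS_1\cap\cS_2\ne\emptyset&\iff\kappa(r+\mu q)\ge i+j-m&&\text{for all }\mu>0,\\
\cS_3\cap\cS_4\ne\emptyset&\iff\kappa(-r-\mu q)\ge p+m+2-i-j&&\text{for all }\mu>0.
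\end{align*}
The first two conditions are \eqref{c3} and the last two are \eqref{c4}. Hence \eqref{c1}--\eqref{c4} hold exactly when the image of $f$ meets all four closed quadrants. This certainly happens if $f$ has a zero.

Conversely, suppose that $f$ sends $V_1,\dots,V_4$ into the first, \dots, fourth closed quadrant, and that $f$ has no zero. By Lemma \ref{meet}(i) we can join $V_1$ to $V_2$ in $\cS_2$, then $V_2$ to $V_3$ in $\cS_3$, then $V_3$ to $V_4$ in $\cS_4$, and finally $V_4$ to $V_1$ in $\cS_1$. Along these four paths, a continuous argument of $f$ stays in
\[
[0,\pi],\quad[\pi/2,3\pi/2],\quad[\pi,2\pi],\quad[3\pi/2,5\pi/2],
\]
respectively. The image of the loop therefore winds once around the origin, and $f$ induces a nonzero homomorphism $\pi_1(\Gr)\to\mathbb Z$. But $\pi_1(\Gr)$ is trivial over $\mathbb C$, and has order two over $\mathbb R$ when $n+m\ge3$. This is a contradiction.
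\end{proof}

The excluded case is a true exception. For $p=0$ and $A=G=D=1$ we have $C=-B/(1-B)$. The point $(1,1)$ is reached by a complex $B$, so it satisfies the inequalities, but it is not a limit of points reached by real $B$.

The worst case can be expressed through singular values alone. For $\gamma,\tau,\epsilon>0$ put
\begin{equation}\label{omega}
K_{\gamma,\tau}=\begin{pmatrix}\gamma A&0\\ \tau G&\gamma^{-1}D\end{pmatrix},\qquad
\omega_l(\tau)=\sup_{\gamma>0}\sigma_{M+1-l}(K_{\gamma,\tau}),
\end{equation}
\begin{equation}\label{Phi}
\Phi_l(\epsilon)=\sup\{\tau^2/\epsilon:\ \tau>0,\ \tau\omega_l(\tau)\le\epsilon\}\in[0,\infty].
\end{equation}
Each $K_{\gamma,\tau}$ is a diagonal rescaling of $K_0$, so $\omega_l(\tau)>0$. We agree that $\sup\emptyset=0$ and $1/0=\infty$. Let $P_A$ and $P_D$ be the orthogonal projections onto $\ker A$ and $\ker D^*$. Both have rank $p$.

\begin{thm}\label{worst}
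Let $K_0$ be invertible. Over either field, for all $\epsilon>0$ and $1\le l\le\nu+p$,
\[
\sup_{\|B\|\le\epsilon}\sigma_l(C)=\Phi_l(\epsilon).
\]
If moreover $0\le k<\nu$ and $l+k\le\nu+p$, then
\begin{equation}\label{general}
\sup_{\sigma_{k+1}(B)\le\epsilon}\sigma_{l+k}(C)
=\min\left\{\Phi_l(\epsilon),\ \frac1{\sigma_{n+p+1-l-k}(P_DG)},\ \frac1{\sigma_{m+p+1-l-k}(GP_A)}\right\}.
\end{equation}
\end{thm}
\begin{proof}
Take $i=l+k$, $j=k+1$ and $s=\epsilon$. The map $(x_1,x_2)\mapsto(x_1,(1+\delta)x_2)$ acts on $\Gr$ and divides $b_j$ by $1+\delta$. So the open set $\{b_j<\epsilon\}$ is dense in $\{b_j\le\epsilon\}$, and the supremum in \eqref{general} is the maximum of $c_i$ on the latter set. It is at least a given $t>0$ exactly when $\cS_2\cap\cS_3\ne\emptyset$. By Lemma \ref{meet}, this means
\begin{equation}\label{three}
\lambda_i(r)\ge0,\qquad\lambda_{i-m}(r|_N)\ge0,\qquad\lambda_l(r-\mu q)\ge0\ \text{ for all }\mu>0.
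\end{equation}
With $\tau=\sqrt{\epsilon t}$, $\mu=\gamma^2t/\epsilon$ and $z=(x_1,\gamma\tau x_2)$, we have
\[
(r-\mu q)(x)=\|z\|^2-\frac{\tau^2}{\epsilon^2}\|K_{\gamma,\tau}z\|^2.
\]
Thus the third condition in \eqref{three} says that $\tau\omega_l(\tau)\le\epsilon$.

When $k=0$, the third condition implies the other two. The first follows by letting $\mu\to0$. For the second, we may assume $l>m$. An $l$-dimensional subspace on which $r\ge\mu q$ contains an $(l-m)$-dimensional one on which $x_2=0$, and there $r(x)\ge\mu\|Ax_1\|^2$. A limit point of these smaller subspaces as $\mu\to\infty$ lies in $N$ and is $r$-nonnegative. This proves the first formula. It also shows that, for $\tau>0$,
\begin{equation}\label{interval}
\tau\omega_l(\tau)\le\epsilon\iff\tau^2/\epsilon\le\Phi_l(\epsilon).
\end{equation}

For general $k$, the third condition is therefore $t\le\Phi_l(\epsilon)$. Completing the square in $x_2$ shows that $r$ is congruent to the direct sum of $\|x_1\|^2-t^2\|P_DGx_1\|^2$ on $\FF^{n+p}$ and a negative definite form. So the first condition is $t\sigma_{n+p+1-i}(P_DG)\le1$. Finally, $r|_N$ is the form $\|x_1\|^2-t^2\|Gx_1\|^2$ on the $p$-dimensional space $\ker A$. So the second condition is $t\sigma_{m+p+1-i}(GP_A)\le1$.
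\end{proof}

We now return to \eqref{lang} and to Lang's question. Let the columns of $U_A$ and $U_D$ be orthonormal bases of $\ker(A^*A-a^2I)$ and $\ker(DD^*-d^2I)$, and put $G_1=U_D^*GU_A$.

\begin{cor}\label{ratio}
Let $K_0$ be invertible, $0\le k<\nu$ and $\epsilon>0$. Assume that $k=0$, or $k+p<\nu$, or $2\epsilon\|G\|\le ad$. Then
\begin{equation}\label{exact}
\sup_{0<\sigma_{k+1}(B)\le\epsilon}\frac{\sigma_{p+k+1}(C)}{\sigma_{k+1}(B)}
=\sup\left\{\frac1{\omega_{p+1}(\tau)^2}:\ \tau>0,\ \tau\omega_{p+1}(\tau)\le\epsilon\right\}.
\end{equation}
The right side does not depend on $k$, and as $\epsilon\to0$ it equals
\[
\frac1{ad}+\frac{\|G_1\|}{(ad)^2}\,\epsilon+O(\epsilon^2).
\]
\end{cor}
\begin{proof}
Apply \eqref{general} with $l=p+1$ and with $\delta\in(0,\epsilon]$ in place of $\epsilon$. We claim that the minimum is $\Phi_{p+1}(\delta)$. For $k=0$ this is the first formula of the theorem. If $k+p<\nu$, the other two terms are infinite, since $P_DG$ and $GP_A$ have rank at most $p$. If $2\epsilon\|G\|\le ad$, then \eqref{twosided} gives
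\begin{equation}\label{small}
\Phi_{p+1}(\delta)\le\frac{\delta}{ad-\delta\|G\|}\le\frac1{\|G\|},
\end{equation}
whereas the other two terms are at least $1/\|G\|$.

By Theorem \ref{nullity}, $\sigma_{p+k+1}(C)$ vanishes whenever $\sigma_{k+1}(B)$ does. Hence the left side of \eqref{exact} is $\sup_{0<\delta\le\epsilon}\Phi_{p+1}(\delta)/\delta$. This is the supremum of $\tau^2/\delta^2$ subject to $\tau\omega_{p+1}(\tau)\le\delta\le\epsilon$. Taking $\delta$ as small as possible proves \eqref{exact}.

For the expansion, write $\gamma=e^\eta\sqrt{d/a}$. At $\tau=0$ the $(p+1)$st smallest singular value of $K_{\gamma,\tau}$ is $\sqrt{ad}\,e^{-|\eta|}$, and for $\tau>0$ it differs from this by at most $\tau\|G\|$. So only $\eta=O(\tau)$ matters in \eqref{omega}. At $\eta=\tau=0$, the spectrum of $K_{\gamma,\tau}^*K_{\gamma,\tau}$ begins with $p$ zeros, followed by the eigenvalue $ad$. The columns of $U_A\oplus d^{-1}D^*U_D$ are an orthonormal basis of its eigenspace. By first order perturbation theory for Hermitian matrices, the eigenvalues near $ad$ are, up to $O(\tau^2)$, those of
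\[
ad\,I+\begin{pmatrix}2\eta\,ad\,I&\tau\sqrt{ad}\,G_1^*\\ \tau\sqrt{ad}\,G_1&-2\eta\,ad\,I\end{pmatrix}.
\]
The least of these is $ad-(4\eta^2a^2d^2+\tau^2ad\|G_1\|^2)^{1/2}$, which is largest at $\eta=0$. Therefore
\[
\omega_{p+1}(\tau)^2=ad-\tau\sqrt{ad}\,\|G_1\|+O(\tau^2).
\]
By \eqref{interval} and \eqref{small}, the values of $\tau$ allowed in \eqref{exact} form an interval $(0,\tau_*]$ with $\tau_*=O(\epsilon)$. The last display gives $\tau_*=\epsilon/\sqrt{ad}+O(\epsilon^2)$, and the expansion follows.
\end{proof}

Thus, for small $\epsilon$, allowing $k$ singular values of $B$ to be arbitrarily large does not change the worst ratio at all. The corollary also identifies the error term in \eqref{lang}: its leading part is the coupling, through $G$, of the weakest singular directions of $A$ and $D$.

\section{Extension to Infinite Dimensions}
Let $X=X_1\oplus X_2$ and $Y=Y_1\oplus Y_2$ be Hilbert spaces. Let $K_0$ be an operator from a domain in $X$ onto $Y$, possibly unbounded, with bounded inverse
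\[
K_0^{-1}=\begin{pmatrix}E_0&C_0\\H_0&F_0\end{pmatrix}.
\]
For bounded $B:X_2\to Y_1$, put $Kx=K_0x+(Bx_2,0)$. When $K$ has a bounded inverse, $C:Y_2\to X_1$ denotes its upper right block. For example, $K_0$ may be an invertible Schr\"odinger operator on $L^2([0,1])$, with $X$ and $Y$ split at two points of the interval. Then $B$ is a long-range interaction and $C$ is a block of the Green's function, as in the perturbative discussion in \cite{Lang}. We make no assumption on the rank of $C_0$.

For a bounded operator $T$, let $\sigma_l(T)=\sup_{\dim W=l}\min_{0\ne x\in W}\|Tx\|/\|x\|$. Set
\[
J_{\gamma,\tau}=\begin{pmatrix}\gamma^{-1}E_0&\tau^{-1}C_0\\ \tau H_0&\gamma F_0\end{pmatrix},\qquad
\omega_l(\tau)=\sup_{\gamma>0}\frac1{\sigma_l(J_{\gamma,\tau})},
\]
and define $\Phi_l$ by \eqref{Phi}. For matrices $J_{\gamma,\tau}=K_{\gamma,\tau}^{-1}$, so this agrees with \eqref{omega}.

\begin{thm}
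Let $\epsilon>0$, $l\ge1$ and $k\ge0$. If $K$ has a bounded inverse and $\sigma_{k+1}(B)\le\epsilon$, then $\sigma_{l+k}(C)\le\Phi_l(\epsilon)$. If $\epsilon\|H_0\|<1$, then
\[
\sup_{\|B\|\le\epsilon}\sigma_l(C)=\Phi_l(\epsilon).
\]
\end{thm}
\begin{proof}
For $t>0$ and $y\in Y$, write $x=K_0^{-1}y$ and define the bounded forms
\[
q(y)=\|y_1\|^2-\epsilon^2\|x_2\|^2,\qquad r(y)=\|x_1\|^2-t^2\|y_2\|^2.
\]
With $\tau=\sqrt{\epsilon t}$, $\mu=\gamma^2t/\epsilon$ and $z=(\gamma y_1,\tau y_2)$, we have
\begin{equation}\label{J}
(r-\mu q)(y)=\|J_{\gamma,\tau}z\|^2-\frac{\tau^2}{\epsilon^2}\|z\|^2.
\end{equation}

Suppose that $t<\sigma_{l+k}(C)$, and let $y_2$ range over an $(l+k)$-dimensional space on which $\|Cy_2\|\ge t\|y_2\|$. Put $x=K^{-1}(0,y_2)$. The vectors $y=K_0x=(-Bx_2,y_2)$ form an $(l+k)$-dimensional space on which $r\ge0$. On it $q=\|Bx_2\|^2-\epsilon^2\|x_2\|^2$ has at most $k$ positive eigenvalues, so $q\le0\le r$ on an $l$-dimensional subspace. By \eqref{J}, $\tau\omega_l(\tau)\le\epsilon$, whence $t\le\Phi_l(\epsilon)$. This proves the upper bound.

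Now let $\epsilon\|H_0\|<1$. For $\|B\|\le\epsilon$, the inverse
\[
K^{-1}=K_0^{-1}-\begin{pmatrix}E_0\\H_0\end{pmatrix}(I+BH_0)^{-1}B\begin{pmatrix}H_0&F_0\end{pmatrix}
\]
exists and is bounded uniformly in $B$. Suppose that $\tau\omega_l(\tau)\le\epsilon$, put $t=\tau^2/\epsilon$, and fix $\delta>0$. For each $\theta\in[0,1]$, the form $(1-\theta)r-\theta q+\delta\|y\|^2$ is positive definite on some $l$-dimensional subspace. This follows from \eqref{J} for $0<\theta<1$, and at the endpoints by using $\delta/2$ and a nearby $\theta$. Each such subspace serves a neighborhood of $\theta$, so finitely many serve all of $[0,1]$. Applying Lemma \ref{karow} in their span, we obtain an $l$-dimensional $W$ on which
\[
r(y)\ge-\delta\|y\|^2,\qquad \|y_1\|^2\le\epsilon^2\|x_2\|^2+\delta\|y\|^2.
\]
The second inequality says that $(\epsilon x_2,\sqrt\delta\,y)\mapsto y_1$, for $y\in W$, is a contraction on a subspace of $X_2\oplus Y$. Extend it by zero on the orthogonal complement. Its two components give an operator $B$ with $\|B\|\le\epsilon$ such that, on $W$,
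\[
y_1=-Bx_2+e,\qquad\|e\|\le\sqrt\delta\,\|y\|.
\]
For this $B$ we have $x=K^{-1}(e,y_2)$. Hence $\|y_1\|\le c(\|y_2\|+\sqrt\delta\|y\|)$ with $c$ independent of $\delta$, and so $\|y\|=O(\|y_2\|)$ on $W$ for small $\delta$. In particular, the vectors $y_2$ fill an $l$-dimensional space. On it
\[
\|x_1-Cy_2\|=O(\sqrt\delta)\|y_2\|,\qquad\|x_1\|^2\ge(t^2-O(\delta))\|y_2\|^2.
\]
Thus $\sigma_l(C)\ge t-O(\sqrt\delta)$. Letting $\delta\to0$ and taking the supremum over $\tau$ completes the proof.
\end{proof}

\section{Open Question}
Theorem \ref{main} relates one singular value of $B$ to one of $C$. We do not know which complete lists of singular values can occur together for given $A$, $G$ and $D$. When $p=0$ and $G=0$ we have $C=-A^{-1}BD^{-1}$, so the question includes the problem of the singular values of a product. Lemma \ref{first} reduces the general question, for the singular values of $C$ after the $p$th, to the product $A^+BD^+$, but only up to an error $\|G\|$ in their reciprocals. An exact treatment along our lines would involve three or more Hermitian forms at once, and Lemma \ref{karow} covers only two.

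\section{Conclusion}
For a matrix that is invertible at $B=0$, we have described up to closure the positive pairs $(\sigma_j(B),\sigma_i(C))$, except when $B$ is a real scalar. We have also computed the worst error of low rank approximation to $C$ for perturbations of any size. This turns Lang's estimate into the identity \eqref{exact}, which for small $\epsilon$ gives the sharp bound for his ratio $\sigma_{p+k+1}(C)/\sigma_{k+1}(B)$ for every $k$. The formula for norm-bounded $B$ remains exact for operators with bounded inverse when $\epsilon\|H_0\|<1$.

\end{document}
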